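\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Pseudocodeword weights of large-degree non-binary LDPC codes: the cost of unity edge weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum pseudocodeword weight on the $q$-ary symmetric channel is determined for random $(d,k)$-regular LDPC codes of length $n$ over a fixed field $\F_q$, with $d<k$, as $n\to\infty$ and then $d/\ln k\to\infty$. With uniformly random non-zero edge weights it is $(4-4/q+o(1))n/k$. With unity edge weights it is $(2\kappa_p+o(1))n/k$, where $p$ is the characteristic; the constant $2\kappa_p$ equals $2$, $5/2$, $36/13$ for $p=2,3,5$ and tends to $3$ as $p$ grows. In each case no graph of check degree $k$ with such edge weights is asymptotically better. In the same limit, unity edge weights are shown to cause no first-order loss in the linear programming decoding threshold for random errors.
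\end{abstract}

\section{Introduction}

Low density parity check (LDPC) codes \cite{ga63} can be defined over any finite field \cite{da98}. A non-binary code is specified by a constraint graph together with a non-zero field element, the edge weight, on each edge. The failures of linear programming (LP) decoding are caused by pseudocodewords, that is, by codewords of finite covers of the graph \cite{ko03,fe05,fl09}. In \cite{ke06}, Kelley, Sridhara and Rosenthal defined the weight of a pseudocodeword on the $q$-ary symmetric channel and showed that the minimum weight $w_{\min}$ obeys the same tree bound as in the binary case. They took all edge weights equal to one, as a matter of convenience. In this paper we ask what that choice costs: how large can $w_{\min}$ be with unity edge weights, and how large without them?

For binary codes, expansion gives a minimum weight linear in the block length $n$ \cite{fe07}, and a construction of Vontobel and Koetter \cite{vo06} gives $w_{\min}\le 2\lceil n/k\rceil$ when all checks have degree $k$. Correction of a constant fraction of errors is extended to non-binary codes in \cite{go13,sk09}. The bounds of \cite{ke06}, and the pseudodistance bounds of \cite{sk08}, use the checks only through the inequalities of the binary fundamental cone. These inequalities do not see the edge weights, and by \cite{vo06} they cannot certify a weight on the $q$-ary symmetric channel above $2\lceil n/k\rceil$. Finer inequalities for a single non-binary check are given in \cite{sk10,ro17}. To our knowledge, they have not led to a sharp estimate of $w_{\min}$ for an ensemble.

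We answer the question for a fixed field $\F_q$ of characteristic $p$ and large degrees. Let the left degree be $d<k$, let $n\to\infty$, and then let $d/\ln k\to\infty$; this allows any fixed design rate in $(0,1)$. For random regular graphs, $kw_{\min}/n$ tends to $4-4/q$ under uniformly random edge weights. Under unity edge weights it tends to $2\kappa_p$, where $\kappa_p$ is the value of an explicit finite linear program. Both limits are the best possible for graphs of check degree $k$ with the respective edge weights. Some values are as follows.
\[
\begin{array}{c|cc}
q&\text{unity weights}&\text{random weights}\\ \hline
2^m&2&4-2^{2-m}\\
3&5/2&8/3\\
5&36/13&16/5\\
9&5/2&32/9\\
\text{prime}\to\infty&3&4
\end{array}
\]
The loss is strict for every $q>2$. It disappears if the weights are drawn from the elements of a basis of $\F_q$ over $\F_p$ and their negatives. Over a prime field, random signs are therefore enough.

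Section II introduces the ensemble and proves a property of its binary fundamental cone. In Section III, inequalities for a single check are converted into lower bounds on $w_{\min}$, matching pseudocodewords are constructed, and $\kappa_p$ is estimated. Random errors are treated at the end of that section. Only graph-cover pseudocodewords are considered, so the decoding statements concern LP decoding. Section IV lists some remaining questions.

\section{Binary LDPC codes}

For a vector $x$ indexed by the variable nodes, write $x(B)=\sum_{i\in B}x_i$ and $X=\sum_i x_i$. Let $\Gamma(\cdot)$ denote the set of neighbors. The \emph{fundamental cone} \cite{ko03} consists of the vectors $x\ge0$ such that
\begin{equation}
x_i\le\sum_{j\in\Gamma(c)\setminus\{i\}}x_j
\label{cone}
\end{equation}
for every check $c$ and every $i\in\Gamma(c)$.

\begin{definition}
Let $d<k$, $n=kN$, and $\emptyset\ne W\subseteq\F_q^*$. A graph in Gallager's ensemble $\mathcal G(n,d,k,W)$ has $d$ independent layers. Each layer has $N$ checks with $k$ slots each, filled by a uniformly random permutation of the $n$ variable nodes. The edge weights $h_{c,i}$ are independent and uniform on $W$.
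\end{definition}

Throughout, we put
\[
\lambda=\sqrt{(\ln k)/d}.
\]
In statements about the ensemble, $\lambda$ is assumed to be below a small constant depending only on $q$. This forces $k$ to be large and $\lambda\ge1/k$. Implied constants depend only on $q$. ``With high probability'' refers to $n\to\infty$ with $q,d,k$ fixed.

The next lemma says that vectors in the cone are spread out. Its second step adapts the null-space argument for expanders of Berinde et al.\ \cite{be08}.

\begin{lemma}\label{flat}
With high probability, every $x$ in the fundamental cone of $G\in\mathcal G(n,d,k,W)$ has the following properties.

(a) $x(R)\le(80\lambda+160|R|/N)X$ for every set $R$ of variable nodes.

(b) If $\xi\in[-1,1]^n$ and $|\xi(B)|\le C\lambda N$ whenever $|B|\le N$, then $\sum_j|\xi_j|x_j\le(80+322C)\lambda X$.
\end{lemma}

\begin{IEEEproof}
Put $\gamma=20\lambda$. We first show that, with high probability,
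\begin{equation}
|\Gamma(B)|\ge(1-\gamma)d|B|\quad\text{whenever }|B|\le2\lambda N.
\label{expand}
\end{equation}
Let $|B|=b$ and $y=b/(2\lambda N)\le1$. Reveal the $db$ edges of $B$ one at a time. Given the past, each enters a previously used check with probability at most $b/N$. So $\gamma db$ or more such collisions occur with probability at most $(\mathrm eb/(\gamma N))^{\gamma db}\le(y/\mathrm e)^{\gamma db}$. There are at most $(\mathrm ek/(2\lambda y))^b$ sets of size $b$. Since $\gamma d\ge20\ln k$ and $1/\lambda\le k$, the product of these bounds is at most $(y/2)^b$. Its sum over $1\le b\le2\lambda N$ tends to zero by dominated convergence.

Assume (\ref{expand}), and number the nodes so that $x_1\ge\dots\ge x_n$. Let $s=\lfloor\lambda N\rfloor$ and $A=\{1,\dots,s\}$. Call the first neighbor of a check its leader. Let $b_j$ count the checks in $\Gamma(A)$ that are adjacent to $j$ but not led by $j$. Summing (\ref{cone}) at the leaders of the checks in $\Gamma(A)$ gives $\sum_{i\in A}(d-b_i)x_i\le\sum_jb_jx_j$. Hence
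\[
d\,x(A)\le2\sum_jb_jx_j .
\]
For $\ell\le s$, we have $\sum_{j\le\ell}b_j=d\ell-|\Gamma(\{1,\dots,\ell\})|\le\gamma d\ell$. If $B$ is disjoint from $A$ and $|B|\le s$, then
\[
\sum_{j\in B}b_j\le d|A\cup B|-|\Gamma(A\cup B)|\le\gamma d(s+|B|).
\]
Cutting $\{1,\dots,\ell\}$ into consecutive blocks of size $s$, the last possibly shorter, gives $\sum_{j\le\ell}b_j\le2\gamma d\ell$ for every $\ell$. Summation by parts yields $\sum_jb_jx_j\le2\gamma dX$. Thus $x(A)\le80\lambda X$, and for large $n$ each $j\notin A$ has $x_j\le x(A)/s\le160X/N$. This proves (a).

For (b), let $B$ index the $N$ largest values of $|\xi_j|$. Separating signs shows that $\sum_{j\in B}|\xi_j|\le2C\lambda N$, so $|\xi_j|\le2C\lambda$ outside $B$. The nodes in $A$, the nodes in $B\setminus A$, and the remaining nodes contribute at most $80\lambda X$, $320C\lambda X$, and $2C\lambda X$, respectively.
\end{IEEEproof}

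\section{Non-binary LDPC codes}

Let $G$ represent a code over $\F_q$, and let $p$ be the characteristic. A \emph{local codeword} at a check $c$ is a solution of $\sum_{i\in\Gamma(c)}h_{c,i}z_i=0$. We write $\delta_a$ for the indicator function of a point $a$.

\subsection{Pseudocodewords and their weight}

A codeword in a finite cover of $G$ gives a pseudocodeword $F=(f_{i,a})$, where $f_{i,a}$ is the fraction of copies of node $i$ that carry the symbol $a$. From now on $x_i=1-f_{i,0}$, and we consider only non-zero pseudocodewords, so that $X>0$. No local codeword has exactly one non-zero symbol. Hence $x$ satisfies (\ref{cone}), as observed in \cite{ke06,sk08}.

Let the zero codeword be sent and a word ${\bf r}$ with support $S$ be received. By \cite{ke06}, $F$ is at least as close to ${\bf r}$ as the zero codeword exactly when
\begin{equation}
\sum_{i\in S}f_{i,r_i}\ge x(S^c).
\label{fail}
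\end{equation}
Call ${\bf r}$ \emph{correctable} if no non-zero $F$ satisfies (\ref{fail}). Equivalently, the zero codeword is the unique optimum of the LP decoder \cite{fl09}.

\begin{definition}[\cite{ke06}]
Order the rows of $F$ by decreasing $\max_{a\ne0}f_{i,a}$. Let $e$ be least such that the sum of the first $e$ of these maxima is at least the sum of $x_j$ over the other rows. The weight of $F$ is $2e$ if equality holds and $2e-1$ otherwise. The least weight of a non-zero pseudocodeword is $w_{\min}$.
\end{definition}

Two consequences will be used, and both hold however ties are broken. If all words of weight at most $E$ are correctable, then $w_{\min}>2E-1$. If (\ref{fail}) holds and the rows in $S$ have strictly larger maxima than all other rows, then $w_{\min}\le2|S|$.

Pseudocodewords are constructed one check at a time, by the following form of the equivalence in \cite{fl09}.

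\begin{lemma}\label{cover}
Let $g_i(a)$, $a\ne0$, be non-negative rationals. Suppose that each check has a non-negative combination of local codewords in which, for every neighbor $i$ and every $a\neq0$, the words with $z_i=a$ have total coefficient $g_i(a)$. Then there are $\zeta>0$ and a pseudocodeword with $f_{i,a}=\zeta g_i(a)$ for all $i$ and $a\ne0$.
\end{lemma}

\begin{IEEEproof}
The coefficients solve a rational linear system and may be taken rational. Multiply them by a small rational $\zeta$, and add the zero word to obtain a probability distribution at each check. For a common denominator $M$, label $M$ copies of each check by local codewords, and $M$ copies of each variable node by symbols, in the prescribed proportions. Above each edge, match copies that agree on the symbol.
\end{IEEEproof}

Neither (\ref{fail}) nor the weight depends on the factor $\zeta$.

\subsection{Upper bound for arbitrary edge weights}

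We begin with a $q$-ary counterpart of the bound in \cite{vo06}.

\begin{theorem}\label{upper}
Let all checks of $G$ have degree $k\ge3$, and let all edge weights lie in a subfield $K\subseteq\F_q$ of order $Q$. Then no ${\bf r}\in K^n$ of weight at least $(2-2/Q)n/k$ is correctable, and
\[
w_{\min}\le2\lceil(2-2/Q)n/k\rceil .
\]
\end{theorem}

\begin{IEEEproof}
At each check, choose two neighbors uniformly at random. Give every other neighbor $i$ the symbol $r_i$, and give the chosen pair a uniformly random completion in $K^2$ to a local codeword. Each member of the pair is then uniform on $K$. The marginals
\[
g_i(a)=\Big(1-\frac2k\Big)\delta_{r_i}(a)+\frac{2}{kQ},\qquad a\in K,
\]
do not depend on the check, so Lemma~\ref{cover} applies. With $\theta=(2-2/Q)/k$, condition (\ref{fail}) reads $|S|(1-\theta)\ge(n-|S|)\theta$, that is, $|S|\ge\theta n$. The rows in $S$ have strictly the largest maxima.
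\end{IEEEproof}

\subsection{Lower bounds from inequalities at one check}

\begin{definition}
Let $1\le t\le p-1$ and $h\in W$. Let $\psi,\phi:\F_q\to\mathbb R$ vanish at $0$, with $\phi\ge0$. The tuple $(t,h,\psi,\phi)$ is \emph{valid} if
\[
\sum_{i=1}^t\psi(z_i)\le\sum_{j=1}^s\phi(y_j)
\quad\text{whenever}\quad h\sum_{i=1}^tz_i=\sum_{j=1}^sy_j ,
\]
for every $s\ge0$. A \emph{certificate} of value $\kappa$ and order $\tau$ is a finite list of valid tuples, each with $t\le\tau$, such that pointwise
\begin{equation}
\sum\phi\le1,\qquad\sum t\psi\ge\kappa\,\delta_1,
\label{cert}
\end{equation}
the sums being taken over the list.
\end{definition}

If $\phi$ is subadditive, validity need only be checked for $s=1$. In particular, $(1,1,\phi,\phi)$ is then valid; these are the inequalities of Gomory's group problem \cite{go69}.

We shall add up a valid inequality over all checks of one kind. Given sets $R\subseteq S$ of variable nodes and a pair $(t,h)$, call a check \emph{selected} if it has exactly $t$ neighbors in $S$, all of them in $R$ and all joined to it by edges of weight $h$. Let $\sigma$ be the probability that a given check is selected.

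For $i\in R$, let $\alpha_i$ be the fraction of the $d$ checks at $i$ that are selected. For $j\notin S$ and $h'\in W$, let $\beta_{j,h'}$ be the fraction of the checks $c$ at $j$ that are selected and have $h_{c,j}=h'$. By symmetry, their means are
\begin{equation}
\alpha=\frac{t\sigma N}{|R|},\qquad
\beta=\frac{(k-t)\sigma N}{(n-|S|)|W|}.
\label{means}
\end{equation}

\begin{lemma}\label{mix}
With high probability, for all $\emptyset\ne R\subseteq S$ with $|S|\le2N$, all $t,h,h'$ as above, and all $B$ with $|B|\le N$, the sums
\[
\sum_{i\in B\cap R}(\alpha_i-\alpha)\quad\text{and}\quad
\sum_{j\in B\setminus S}(\beta_{j,h'}-\beta)
\]
are at most $40p\lambda N$ in absolute value.
\end{lemma}

\begin{IEEEproof}
Fix the data and consider the counts $d\sum_{B\cap R}\alpha_i$ and $d\sum_{B\setminus S}\beta_{j,h'}$. In each layer in turn, reveal the slot and edge weight of each node of $S$, and then of each node of $B\setminus S$. This takes at most $3Nd$ steps and determines both counts. To bound the increments of their Doob martingales, couple two outcomes of a step by exchanging the occupants of the two slots and resetting the weight of the revealed node. At most two checks change.

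Suppose the revealed node lies in $S$. The first count changes by at most $2t$, and the number $Z$ of selected checks in the layer changes by at most $2$. Given the slots and weights of all of $S$, the layer's contribution to the second count has mean
\[
Z\cdot\frac{(k-t)|B\setminus S|}{(n-|S|)|W|}.
\]
The coefficient of $Z$ is at most $k/(k-2)\le2$, so this mean changes by at most $4$.

Suppose the revealed node lies in $B\setminus S$. The exchange involves no node of $S$, so the selected checks stay the same. The first count is unchanged and the second changes by at most $2$.

All increments are therefore at most $4p$. By Azuma's inequality, a given count deviates from its mean by more than $40p\lambda Nd$ with probability at most
\[
2\exp\Big(-\frac{(40p\lambda Nd)^2}{2\cdot3Nd\cdot16p^2}\Big)\le2k^{-16N}.
\]
There are at most $q^3(\mathrm ek/2)^{6N}\le q^3k^{12N}$ choices of the data, and the union bound completes the proof.
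\end{IEEEproof}

For a function $\phi$, write $\bar\phi(a)=|W|^{-1}\sum_{h'\in W}\phi(h'a)$.

\begin{lemma}\label{average}
Fix a valid tuple $(t,h,\psi,\phi)$. With high probability, for all pseudocodewords $F$, all $u\in\F_q^*$, and all $R\subseteq S$ with $|S|\le2N$ and $\rho:=|R|/N\ge\lambda$,
\begin{multline*}
t\sum_{i\in R}\sum_a\psi(a/u)f_{i,a}\\
\le\rho\sum_{j\notin S}\sum_a\bar\phi(-a/u)f_{j,a}+O(\lambda\rho^{1-t})X.
\end{multline*}
Here the implied constant may also depend on the tuple.
\end{lemma}

\begin{IEEEproof}
At a selected check $c$, every local codeword satisfies
\[
\sum_{i\in\Gamma(c)\cap R}\psi(z_i/u)\le
\sum_{j\in\Gamma(c)\setminus S}\phi(-h_{c,j}z_j/u).
\]
Average over the copies of $c$ in the cover, sum over the selected checks, and divide by $d$. We obtain
\[
\sum_{i\in R,\,a}\alpha_i\psi(a/u)f_{i,a}\le
\sum_{j\notin S,\,h',\,a}\beta_{j,h'}\phi(-h'a/u)f_{j,a}.
\]
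Since $\psi(0)=\phi(0)=0$, the factor multiplying $\alpha_i$ is $O(x_i)$, and the factor multiplying $\beta_{j,h'}$ is $O(x_j)$. By Lemmas~\ref{mix} and~\ref{flat}(b), we may replace $\alpha_i$ by $\alpha$ and $\beta_{j,h'}$ by $\beta$ at a cost of $O(\lambda)X$.

Now multiply by $t/\alpha=\rho/\sigma$. Uniformly in $R$ and $S$, as $n\to\infty$,
\[
\sigma\ge(1-o(1))\binom kt\Big(\frac{\rho}{k|W|}\Big)^t\Big(1-\frac2k\Big)^k=\Omega(\rho^t).
\]
So the error becomes $O(\lambda\rho^{1-t})X$. Finally, (\ref{means}) gives $t\beta|W|/\alpha\le\rho k/(k-2)=\rho+O(\lambda)$. As $\rho\le2$, the last term is absorbed in the error.
\end{IEEEproof}

Only finitely many tuples are used below for a given $q$, so all constants again depend on $q$ alone.

\begin{theorem}\label{transfer}
Fix a certificate for $W$ of value $\kappa\in(0,2]$ and order $\tau$. There is a constant $C$, depending only on $q$ and the certificate, such that with high probability every word of weight at most $(\kappa-C\lambda^{1/\tau})n/k$ is correctable for $G\in\mathcal G(n,d,k,W)$.
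\end{theorem}

\begin{IEEEproof}
Let $F$ be non-zero and let ${\bf r}$ have support $S$ with $|S|\le2N$. We first note that
\begin{equation}
X\le4x(S^c).
\label{outside}
\end{equation}
Indeed, $x(S)\le2x(S^c)+O(\lambda)X$. For $|S|<\lambda N$ this follows from Lemma~\ref{flat}(a). Otherwise it follows from Lemma~\ref{average} with $R=S$, $t=1$, any $h\in W$, and $\psi=\phi=1-\delta_0$. Since $\lambda$ is small, (\ref{outside}) follows.

For $u\ne0$, let $S_u=\{i:r_i=u\}$ and $\rho_u=|S_u|/N$. Put $\eta=\lambda^{1/\tau}$. If $\rho_u\ge\eta$, then $\lambda\rho_u^{1-t}\le\eta$ for all $t\le\tau$. Sum Lemma~\ref{average}, with $R=S_u$, over the certificate. By (\ref{cert}),
\[
\kappa\sum_{i\in S_u}f_{i,u}\le\rho_u\,x(S^c)+O(\eta)X.
\]
If $\rho_u<\eta$, the same inequality follows from Lemma~\ref{flat}(a). Summing over $u$ and using (\ref{outside}), we get
\[
\kappa\sum_{i\in S}f_{i,r_i}\le\big(|S|/N+O(\eta)\big)\,x(S^c).
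\]
Since $x(S^c)>0$, this excludes (\ref{fail}) when $|S|\le(\kappa-C\eta)N$ and $C$ is large enough.
\end{IEEEproof}

\subsection{Symmetric sets of edge weights}

\begin{theorem}\label{symmetric}
Let $W=-W$, and let the additive group generated by $W$ have $Q$ elements. With high probability, $G\in\mathcal G(n,d,k,W)$ has
\[
w_{\min}\ge\big(4-4/Q-O(\lambda)\big)\,n/k .
\]
If this group is a subfield, then $w_{\min}=(4-4/Q+O(\lambda))n/k$.
\end{theorem}

\begin{IEEEproof}
By Theorems~\ref{upper} and~\ref{transfer}, it suffices to find a certificate of order $1$ and value $2-2/Q$. Let $L$ be the group generated by $W$. Let $D(a)$ be the expected time for the random walk on $L$, started at $a$ and with steps uniform on $W$, to reach $0$. Then $D(0)=0$ and $D(-a)=D(a)$. Write
\[
\Delta v(a)=v(a)-\frac1{|W|}\sum_{h\in W}v(a-h).
\]
Conditioning on the first step gives $\Delta D(a)=1$ for $a\ne0$. Since $\Delta D$ sums to zero over $L$, we have $\Delta D=1-Q\delta_0$. In particular, $D$ has average $Q-1$ on $W$. For $h\in W$, define
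\[
\phi_h(a)=\frac{D(a)+D(h)-D(a-h)}{Q|W|},\qquad a\in L.
\]
Then $\phi_h(0)=0$, and
\begin{equation}
\sum_h\phi_h(a)=1\ \ (a\ne0),\qquad\sum_h\phi_h(h)=2-\frac2Q.
\label{foster}
\end{equation}

We claim that $\phi_h$ is subadditive. Fix $b\in L$, and let $v(a)=Q|W|(\phi_h(a+b)-\phi_h(a))$, that is,
\[
v(a)=D(a+b)-D(a+b-h)-D(a)+D(a-h).
\]
Then $\Delta v=Q(\delta_0+\delta_{h-b}-\delta_{-b}-\delta_h)$. So outside $\{0,h-b\}$, the value of $v$ is at most its average over the neighboring points. As the walk is irreducible, $v$ attains its maximum at $0$ or at $h-b$. Because $D$ is even, both values equal $Q|W|\phi_h(b)$. This proves the claim. It also gives $\phi_h\ge0$, since $0=\phi_h(pa)\le p\phi_h(a)$.

Extend $\phi_h$ to $\F_q$ by composing with one $\F_p$-linear projection onto $L$, and set $\psi_h(a)=\phi_h(ha)$. The tuples $(1,h,\psi_h,\phi_h)$, $h\in W$, are valid, and (\ref{foster}) gives (\ref{cert}).
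\end{IEEEproof}

\begin{remark}
The second identity in (\ref{foster}) is Foster's theorem \cite{fo49} on effective resistances, for the Cayley graph of $L$. The largest possible constant, $4-4/q$, is reached by $W=\F_q^*$, and also when $W$ consists of a basis over $\F_p$ and its negatives. Over $\F_{256}$, for instance, eight edge weights suffice.
\end{remark}

\subsection{Unity edge weights}

For odd $p$, the set $W=\{1\}$ is not symmetric, and checks that meet several errors become relevant. We describe a single check by two non-negative vectors on $\F_p^*$. The vector $\mu$ stands for the row of one erroneous position. Up to the sign of the symbols, $\nu$ stands for the sum of the rows of the correct positions.

\begin{definition}\label{kappa}
A \emph{$t$-relation} is an expression $(z_1,\dots,z_t\mid y_1,\dots,y_s)$ over $\F_p$, with $s\ge0$ and $\sum z_i=\sum y_j$. Zero entries are omitted in writing. The pair $(\mu,\nu)$ is \emph{$t$-balanced} if, in some non-negative combination of $t$-relations, each $a\ne0$ occurs with total mass exactly $t\mu(a)$ on the left and at most $\nu(a)$ on the right, counting multiplicities. Let $\kappa_p$ be the minimum of $\sum_a\nu(a)$ over all pairs that have $\mu(1)\ge1$ and are $t$-balanced for $t=1,\dots,p-1$.
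\end{definition}

Any $p$ elements of $\F_p$ contain a non-empty subsequence with sum zero, and such a subsequence can be deleted from the right side. We may therefore require $s\le p-1$, which makes this a finite linear program with integer data. The pair $\mu=\nu=\delta_1+\delta_{-1}$ is feasible, using $(a\mid a)$ for $t=1$ and $(1,-1\mid\ )$ for $t\ge2$. Hence $\kappa_p$ is rational and at most $2$.

\begin{lemma}\label{dual}
The largest value of a certificate $(t,1,\psi_t,\phi_t)$, $t=1,\dots,p-1$, over $\F_p$ is $\kappa_p$.
\end{lemma}

\begin{IEEEproof}
In the linear program, attach free multipliers $\psi_t(a)$ to the conditions on the left sides, multipliers $\phi_t(a)\ge0$ to those on the right sides, and $\kappa\ge0$ to $\mu(1)\ge1$. The dual program maximizes $\kappa$. The variables $\nu$ and $\mu$ give the two constraints in (\ref{cert}). The coefficients of the relations give validity for $s\le p-1$, which implies validity for all $s$ because $\phi_t\ge0$. The claim is now LP duality.
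\end{IEEEproof}

\begin{theorem}\label{unity}
Over $\F_q$, every graph with unity edge weights and all check degrees equal to $k\ge3p$ satisfies
\[
w_{\min}\le2\lceil\kappa_p\,n/(k-p)\rceil .
\]
With high probability, $G\in\mathcal G(n,d,k,\{1\})$ satisfies
\[
w_{\min}\ge\big(2\kappa_p-O(\lambda^{1/(p-1)})\big)\,n/k .
\]
\end{theorem}

\begin{IEEEproof}
For the lower bound, compose the functions of an optimal certificate from Lemma~\ref{dual} with an $\F_p$-linear map $\F_q\to\F_p$ that fixes $1$. This preserves validity and (\ref{cert}), so Theorem~\ref{transfer} applies.

For the upper bound, take a rational optimal pair $(\mu,\nu)$ and any set $S$ of $\lceil\kappa_pn/(k-p)\rceil$ variable nodes. Using only symbols in $\F_p$, put
\[
g_i(a)=\mu(a)\ \ (i\in S),\qquad g_j(a)=\frac{\nu(-a)}{k-p}\ \ (j\notin S).
\]
Each row outside $S$ has total mass $\kappa_p/(k-p)\le1/p$.

We verify the hypothesis of Lemma~\ref{cover} at a check with $t$ neighbors in $S$. Note that any group of at least $p$ neighbors can be supplied with an arbitrary common non-negative vector: for each $a$, use the word that has $a$ on a uniformly random $p$-subset of the group. We call this \emph{filling} the group.

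\underline{Case:} $t=0$ or $p\le t\le k-p$. Fill the neighbors in $S$, if there are any, and the other neighbors separately.

\underline{Case:} $1\le t\le p-1$. Take a combination that shows $(\mu,\nu)$ to be $t$-balanced. For each of its relations, put the $z_i$ in random order on the neighbors in $S$, and put the $-y_j$ on random distinct other neighbors. Each neighbor in $S$ receives $\mu$. The others receive a common vector whose $a$-entry is at most $\nu(-a)/(k-t)\le g_j(a)$. Fill the shortfall.

\underline{Case:} $t>k-p$. Fewer than $p$ neighbors lie outside $S$, so their rows have total mass below $1$. For each such $j$ and each $a\in\{1,\dots,p-1\}$, use with coefficient $g_j(a)$ the word that has $a$ at $j$ and ones at $p-a$ random neighbors in $S$. Each neighbor in $S$ receives the same mass of ones, which is below $p/t\le\mu(1)$. Fill the shortfall.

So $g$ is proportional to a pseudocodeword. Let ${\bf r}$ equal $1$ on $S$ and $0$ elsewhere. Then (\ref{fail}) holds, because $|S|\mu(1)\ge\kappa_pn/(k-p)$. The rows in $S$ have strictly the largest maxima, and thus $w_{\min}\le2|S|$.
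\end{IEEEproof}

\subsection{The constants $\kappa_p$}

\begin{theorem}\label{values}
For every prime $p$,
\[
\frac32-\frac1p\le\kappa_p\le\frac32 .
\]
Moreover, $\kappa_2=1$, $\kappa_3=5/4$, and $\kappa_5=18/13$.
\end{theorem}

\begin{IEEEproof}
\underline{Upper bound.} We construct a balanced pair over the integers. For $j\ge1$, let
\[
m_j=\int_0^1(1-v)^2v^{j-1}\,dv=\frac{2}{j(j+1)(j+2)},
\]
so that $\sum_{j\ge i}m_j=1/(i(i+1))$. Take $\mu=\nu=\delta_1+\sum_jm_j\delta_{-j}$, which has total mass $3/2$. For $t=1$, use the relations $(a\mid a)$. For $t\ge2$, write $1^j$ for $j$ ones and use:
\begin{itemize}
\item $(1\mid1)$ with coefficient $1$;
\item $(1^j,-j\mid\ )$ with coefficient $tm_j$, for $1\le j\le t-1$;
\item $(1^{t-1},-(J+t-1)\mid-\ell_1,\dots,-\ell_s)$, for every non-empty sequence of positive integers $\ell_1,\dots,\ell_s$ with sum $J$, with coefficient
\[
\int_0^1tu^{t-1}(1-u)^2\,v^{J-s}(u-v)^{s-1}\,du,\quad v=u^t.
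\]
\end{itemize}
For fixed $J$, the sum of $v^{J-s}(u-v)^{s-1}$ over all sequences is $u^{J-1}$, by the binomial theorem. The third family therefore puts mass $tm_{J+t-1}$ on $-(J+t-1)$ on the left. So every $-j$ has mass $tm_j$ on the left. The mass of $1$ on the left is
\[
1+t\sum_j\min(j,t-1)\,m_j=1+t\sum_{i=1}^{t-1}\frac1{i(i+1)}=t.
\]
On the right, $1$ has mass $1$. To find the mass of $-j$, mark one term equal to $j$ and sum over the values of the other $s-1$ terms. For $0<u<1$, this gives
\[
v^{j-1}\sum_{s\ge1}s\Big(\frac{u-v}{1-v}\Big)^{s-1}=v^{j-1}\frac{(1-v)^2}{(1-u)^2}.
\]
The mass is thus $\int_0^1tu^{t-1}(1-v)^2v^{j-1}du=m_j$, as required.

Now reduce modulo $p$, discard zeros, and shorten the right sides. The coefficients have finite sum $1+t/2$, so collecting equal relations gives a finite combination. Hence $\kappa_p\le3/2$.

\underline{Lower bound.} For $p=2$, the only non-zero relation needed is $(1\mid1)$, and $\kappa_2=1$. Let $p$ be odd. For $a\in\{1,\dots,p-1\}$, define
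\begin{align*}
\psi_1(a)=\phi_1(a)&=a/p+\delta_1(a)/2,\\
\phi_2(a)&=1-a/p-\delta_1(a)/2,\\
\psi_2(a)&=1/2-a/p.
\end{align*}
Here and below, functions not listed are zero. On $\F_p^*$ we have $\phi_1+\phi_2=1$. Also $\psi_1+2\psi_2$ is non-negative and equals $3/2-1/p$ at $1$. By Lemma~\ref{dual}, it remains to check validity.

The fractional parts of $a/p$ and of $-a/p$ are subadditive. Raising the first by $1/2$ at $1$ preserves this, since non-zero $a,b$ with $a+b\equiv1$ have $a/p+b/p>1$. Lowering the second by $1/2$ at $1$ also preserves it, since $\phi_2(2)=2\phi_2(1)\ge0$ and $\phi_2(b+1)\le\phi_2(b)$ for $2\le b\le p-1$. So $\phi_1$ and $\phi_2$ are subadditive.

Finally, we need $\psi_2(a)+\psi_2(b)\le\phi_2(a+b)$. If $a$ or $b$ is zero, this is $\psi_2\le\phi_2$. Otherwise the left side is $1-(a+b)/p$, which equals $\phi_2(a+b)$ when $a+b<p$ and is at most $0$ when $a+b\ge p$.

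\underline{Case:} $p=3$. List functions by their values at $1,2$. The pair $\mu=\nu=(1,\frac14)$ is $1$-balanced, and it is $2$-balanced by
\[
(1\mid1)+\tfrac12(1,2\mid\ )+\tfrac14(1,1\mid2).
\]
A certificate of the same value $5/4$ is
\[
\psi_1=\phi_1=(\tfrac34,\tfrac12),\quad
\psi_2=(\tfrac14,-\tfrac14),\quad\phi_2=(\tfrac14,\tfrac12).
\]
It is a combination of Skachek's ternary inequalities \cite{sk10}.

\underline{Case:} $p=5$. Take $26\mu=(26,0,2,7)$ and $26\nu=(26,2,2,6)$, so that $\nu$ has mass $18/13$. Omit commas inside relations, and put $P=26(1|1)+2(11|2)$. The following combinations balance $(26\mu,26\nu)$:
\begin{align*}
t=1:&\ \ 26(1|1)+2(3|3)+6(4|4)+(4|22),\\
t=2:&\ \ P+14(14|\,)+4(13|4)+2(11|34),\\
t=3:&\ \ P+21(14|\,)+6(113|\,)+2(111|3)+3(111|44),\\
t=4:&\ \ P+28(14|\,)+8(113|\,)+2(111|3)+6(1111|4).
\end{align*}
A matching certificate is
\[
\begin{array}{c|cc}
t&65\psi_t&65\phi_t\\ \hline
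1&(44,23,32,46)&(44,23,32,46)\\
2&(17,0,-4,-17)&(17,34,21,13)\\
3&(4,-4,-8,-4)&(4,8,12,6)
\end{array}
\]
Each $\phi_t$ is subadditive. The left sides with positive $\psi_t$-sum are $1,11,12,13$ for $t=2$ and $1,11,111,112,114$ for $t=3$. In each case that sum is at most $\phi_t$ at the sum of the symbols. Lastly, $\sum\phi_t=1$ on $\F_5^*$ and $65\sum t\psi_t=(90,11,0,0)$, so the value is $90/65=18/13$.
\end{IEEEproof}

\begin{remark}
We have $\kappa_p<2-2/q$ for every $q>2$. For $p=2$ the right side is at least $3/2$, for $p=3$ it is at least $4/3$, and for $p\ge5$ it is at least $8/5$. So for large degrees and lengths, a random graph with random edge weights has, with high probability, a larger $w_{\min}$ than \emph{every} graph with unity edge weights and the same length and check degree.
\end{remark}

\subsection{Random errors}

The word used in the proof of Theorem~\ref{unity} has the same symbol in every erroneous position. The loss vanishes when the error symbols are evenly distributed.

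\begin{theorem}\label{typical}
There is a constant $C=C(q)$ such that, with high probability, $G\in\mathcal G(n,d,k,\{1\})$ has the following property. Every word ${\bf r}$ with support $S$ and
\[
|S|+\max_{u\ne0}|\{i:r_i=u\}|\le(2-C\lambda)\,n/k
\]
is correctable.
\end{theorem}

\begin{IEEEproof}
The function $\phi=1-\delta_0+\delta_1$ is subadditive. Use the notation of the proof of Theorem~\ref{transfer}. Lemma~\ref{average} for $(1,1,\phi,\phi)$, or Lemma~\ref{flat}(a) if $\rho_u<\lambda$, gives
\[
2\sum_{i\in S_u}f_{i,u}\le\rho_u\sum_{j\notin S}(x_j+f_{j,-u})+O(\lambda)X.
\]
Sum over $u\ne0$, and use $\sum_{u\ne0}f_{j,-u}=x_j$ and (\ref{outside}). Then
\[
2\sum_{i\in S}f_{i,r_i}\le\Big(\frac{|S|}N+\max_u\rho_u+O(\lambda)\Big)x(S^c),
\]
which excludes (\ref{fail}).
\end{IEEEproof}

On the $q$-ary symmetric channel with error probability $\epsilon$, the left side of the condition is $(\epsilon q/(q-1)+o(1))n$ with high probability. The received word is therefore correctable with high probability if $\epsilon<(2-2/q-C\lambda)/k$. If $\epsilon>(2-2/q)/k$, then by Theorem~\ref{upper} it is with high probability not correctable, whatever the edge weights.

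\section{Conclusions}

For random regular codes over a fixed field, with $d<k$ and $d/\ln k\to\infty$, the minimum pseudocodeword weight on the $q$-ary symmetric channel was found to first order, both for unity edge weights and for symmetric weight sets whose additive span is a subfield. In units of $n/k$, unity weights give $2$ in characteristic two and nearly $3$ in large characteristic, while random weights give $4-4/q$. The LP threshold for random errors is $(2-2/q+o(1))/k$ for unity and for uniformly random weights alike. Thus two ensembles with asymptotically the same threshold can have minimum pseudocodeword weights that differ by a factor close to two.

We do not know a closed form for $\kappa_p$. We have not determined the constant for other non-symmetric weight sets, such as non-trivial multiplicative subgroups of odd order in odd characteristic. The lower bounds need large degrees and random graphs, and it would be of interest to measure the same loss for small degrees or for explicit constructions.

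\end{document}
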